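\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\wopt}{\mathrm{wopt}}
\newenvironment{proof}{{\noindent\it Proof.}}{\hfill$\blacksquare$\par\medskip}

\title{A Short Analysis of the MUDAN Diffusion Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MUDAN mechanism of Fang, Zhang, Liu, Khoussainov and Xiao sells $m$ identical items to single-demand buyers while exploring a social network. Their main theorem states that it is incentive compatible (IC), individually rational, non-deficit, non-wasteful and, under truthful bids, $1/m$-weakly efficient, and that it runs in quadratic time given the buyers' priority scores. We give a short, self-contained proof. The price in MUDAN never falls, and a buyer who earns a positive utility by misreporting would have won at the same step or earlier by reporting truthfully. This one comparison replaces the earlier case analyses of IC. It applies whenever a buyer's score is determined by the exploration so far and her own reported neighbours, and is monotone in the latter. For buyers with diminishing valuations, we show that the extension MUDAN-$m$ is not IC as defined, and prove that it becomes IC if each winner is served consecutively.
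\end{abstract}

\section{Introduction}

In a diffusion auction \cite{li2017}, a seller can contact only her neighbours in a social network, and every other buyer must be invited by a participant. An invited buyer is also a rival. A truthful mechanism therefore has to deal with two kinds of misreport, false bids and withheld invitations, and a buyer may combine them.

This has proved delicate when several items are for sale. The GIDM \cite{zhao2018} and DNA-MU \cite{kawasaki2020} mechanisms can both be manipulated \cite{takanashi2019,guo2022}. Later designs include the clinching auction SNCA for buyers with budgets \cite{xiao2022} and the layer-based LDM-Tree \cite{liu2023}. Fang et al.\ \cite{fang2023} introduced MUDAN, which admits a buyer's neighbours only after that buyer has won or dropped out. Their main result \cite[Theorem~8]{fang2023} is that MUDAN is incentive compatible (IC), individually rational (IR), non-deficit (ND), non-wasteful (NW) and $1/m$-weakly efficient, with running time $O(n^2+|E|)$ on a network with $n$ buyers and edge set $E$.

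The substantial part of this theorem is IC. Both the original proof and its later generalisation to meta-mechanisms \cite{fang2024} treat bids and invitations separately, and divide each into cases according to the buyer's status in the current iteration.

\smallskip

\noindent{\bf Contribution.} We analyse MUDAN as an ascending-price auction, in the style familiar from clock auctions \cite{milgrom2020,li2017osp}.
{\bf First,} we prove the whole of the main theorem. The proof of IC has no case analysis, treats a false bid and a false neighbour set at once, and uses no characterisation theorem. We make explicit the conventions that the theorem needs: priority scores do not read the reports of other undecided buyers, the stopping test comes after exploration, and welfare is measured at truthful bids. See Section~\ref{sec:mudan}.
{\bf Then,} we turn to the multi-demand extension MUDAN-$m$. Its IC proof in \cite{fang2023} asserts that a winner receives her items in consecutive sales. This can fail, and so can IC. We prove IC when consecutive service is imposed as a rule. See Section~\ref{sec:multi} and App.~\ref{app:example}, neither of which is needed for the main theorem.
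In summary, we obtain:
\begin{itemize}[leftmargin=*]
\item A proof of the main theorem of \cite{fang2023} in which IC follows from one comparison of two runs. The same comparison shows that no coalition can make all its members strictly better off.
\item A counterexample to IC for MUDAN-$m$ with degree priorities, and a one-line repair of that mechanism.
\end{itemize}

\section{Model and problem formulation}\label{sec:model}

We work in the model of \cite{fang2023}.
\begin{itemize}[leftmargin=*]
\item A seller $s$ owns $m\geq1$ identical items. Each buyer $i\in B=\{1,\ldots,n\}$ wants one item and values it at $v_i\geq0$.
\item The network is a directed graph $(B\cup\{s\},E)$ in which every buyer is reachable from $s$. We write $r_i\subseteq B$ for the out-neighbours of agent $i$.
\item Buyer $i$ has the {\em true profile} $(v_i,r_i)$ and reports a {\em bid} $v_i'\geq0$ and a set $r_i'\subseteq r_i$. The set $r_s$ and the reports $\theta'$ define a graph $G_{\theta'}$. Only buyers reachable from $s$ in $G_{\theta'}$ take part.
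\end{itemize}
A mechanism assigns each buyer an allocation $\pi_i\in\{0,1\}$ and a payment $p_i$. Her {\em utility} is $v_i\pi_i-p_i$, and the {\em social welfare} is $\SW\coloneqq\sum_i v_i\pi_i$.

\begin{definition}
A mechanism is
\begin{enumerate}[leftmargin=*]
\item {\em IC} if the true profile maximises a buyer's utility, whatever the others report;
\item {\em IR} if the true profile gives her non-negative utility, whatever the others report;
\item {\em ND} if $\sum_i p_i\geq0$ for all reports;
\item {\em NW} if it allocates $\min\{m,k\}$ items whenever exactly $k$ buyers are reachable in $G_{\theta'}$.
\end{enumerate}
\end{definition}
Weak efficiency refers to the run of the mechanism and is defined in Section~\ref{sec:analysis}.

\section{MUDAN as an ascending-price auction}\label{sec:mudan}

\subsection{The mechanism}\label{sec:mechanism}

\noindent{\bf Earlier proofs.} The proof of IC in \cite[Lemma~4]{fang2023} considers three classes of buyers, with two ranges of bids for each, and then makes a separate argument about neighbours. The more general \cite[Theorem~1]{fang2024} uses three cases for bids and two for neighbours. It also isolates a fact that we use, under the name {\em non-sensitivity}: a change of bid that keeps a buyer among the leaders does not change who the leaders are. Both proofs compare utilities within one iteration, so a buyer who is passed over is counted as receiving utility zero, although she may win later. Lemma~\ref{lem:price} below accounts for such later wins, and it also makes the cases unnecessary.

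There are general criteria for IC in terms of monotone allocations and critical bids \cite{li2020,guo2025}. To apply them to MUDAN, one must still establish monotonicity and identify the payment with the critical bid. We compare the two runs directly instead.

\smallskip

\noindent{\bf Graph exploration.} MUDAN maintains a set $A$ of {\em explored} buyers and a set $W\subseteq A$ of {\em winners}. We call $(A,W)$ the {\em state}, and write $m'\coloneqq m-|W|$ for the number of unsold items. Buyers are ranked by bid, highest first. All ties are broken by index.
\begin{itemize}[leftmargin=*]
\item {\bf Candidates $Q$:} the top $m'$ buyers of $A\setminus W$, or all of them if there are fewer. The potential winner set of \cite{fang2023} is $W\cup Q$.
\item {\bf Exhausted buyers $X$:} the remaining buyers of $A\setminus W$.
\item {\bf Price $c$:} the highest bid in $X$, that is, the $(m'+1)$th highest bid in $A\setminus W$. If $X=\varnothing$, then $c\coloneqq0$.
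\item {\bf Marked buyers:} those whose reported neighbours have been added to $A$ by Alg.~\ref{alg:mudan}.
\item {\bf Priority $\sigma_i$:} a score determined by $r_i'$ and the exploration so far, meaning the earlier steps and the reports of marked buyers. It must not decrease when $r_i'$ is enlarged. Examples are the degree $|r_i'|$, the number $|r_i'\setminus A|$ of new agents, and scores based on depth or distance in the graph explored so far.\footnote{In \cite{fang2023}, $\sigma_i$ is required to be independent of $i$'s valuation and monotone in her number of neighbours. That scores do not read the reports of other undecided buyers is left implicit, but some such condition is necessary. Take $m=2$, $r_s=\{1,2\}$, $r_2=\{3\}$, $v_1=2$, $v_3=3$, $\sigma_1=1$ and $\sigma_2=v_1'$. Then buyer $1$ loses if she is truthful and wins for free if she bids $0$.}
\end{itemize}

\begin{algorithm}[htb]
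\caption{MUDAN \cite{fang2023}. The values $Q,X,c$ always refer to the current state.}
\label{alg:mudan}
\begin{algorithmic}[1]
\State $A\leftarrow r_s$, $W\leftarrow\varnothing$; nobody is marked; all $\pi_i$ and $p_i$ are $0$
\While{$|W|<m$}
  \If{$W\cup X$ contains an unmarked buyer}
    \State Mark the one of least index, $x$, and set $A\leftarrow A\cup r_x'$ \Comment{expansion}
  \ElsIf{$Q\neq\varnothing$}
    \State For the $w\in Q$ of highest priority, set $\pi_w\leftarrow1$, $p_w\leftarrow c$, $W\leftarrow W\cup\{w\}$ \Comment{sale}
  \Else
    \State Stop
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg:mudan} writes the nested loops of \cite{fang2023} as one sequence of steps, each an expansion or a sale.\footnote{The order of expansions does not affect the state at the next sale, because for fixed $W$ the set $X$ grows with $A$. Following the prose of \cite{fang2023}, we admit the latest winner's neighbours before testing whether $Q$ is empty. Testing first would stop after one sale on the path $s\to1\to2$ with $m=2$, contrary to NW.} It uses only the reports of explored buyers, so the reports of unreachable buyers are irrelevant.

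\subsection{Proof of the main theorem}\label{sec:analysis}

\begin{lemma}\label{lem:price}
An exhausted buyer stays exhausted. Hence the price never decreases.
\end{lemma}
\begin{proof}
An expansion keeps $m'$ fixed and only adds buyers to $A\setminus W$, which improves nobody's position. A sale removes one of the top $m'$ buyers and lowers $m'$ by one, which leaves $X$ unchanged.
\end{proof}

\begin{lemma}\label{lem:basic}
MUDAN is IR, ND and NW.
\end{lemma}
\begin{proof}
Candidates outrank exhausted buyers, so a winner pays $0\leq p_w\leq v_w'$. Nobody else pays. This gives IR and ND. If the run stops with $|W|<m$, then $Q=\varnothing$, so $A=W$, and all of $A$ is marked. Thus $W$ contains $r_s$ and is closed under reported edges, and every reachable buyer has won.
\end{proof}

\begin{lemma}\label{lem:ic}
MUDAN is IC.
\end{lemma}
\begin{proof}
Fix the reports of all buyers but $i$. By IR, we need only consider a misreport with which $i$ wins at a price $p<v_i$. Call the resulting run the {\em false run}.

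By Lemma~\ref{lem:price}, in every state of the false run before this sale, $i$ is not exhausted and every exhausted buyer bids at most $p$. Since $p<v_i$, replacing her bid by $v_i$ changes none of $X$, $Q$ and $c$ in these states. Moreover, $i$ is still unmarked, so restoring her true neighbours affects only $\sigma_i$, and cannot lower it.

By induction on the steps, the truthful run therefore copies the false run until it sells to $i$, which it does no later than the false run. By Lemma~\ref{lem:price}, she then pays at most $p$.
\end{proof}

\paragraph*{Social welfare.} Let $w^*$ be the last winner. Let $B^*$ be the set of buyers reachable from $s$ in $G_{\theta'}$ by a path that does not have $w^*$ as an interior vertex. (This includes $w^*$; leaving her out would only lower the benchmark below.)

\begin{definition}
Let $\SW_{\wopt}$ be the sum of the $m$ highest valuations in $B^*$, or of all of them if $|B^*|<m$. The mechanism is {\em $\epsilon$-weakly efficient} if $\SW\geq\epsilon\,\SW_{\wopt}$ whenever the bids are truthful.
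\end{definition}
Truthful bids are also used in the welfare proof of \cite{fang2023}. They are needed, since otherwise a buyer of valuation $0$ could outbid everyone for a single item. The next lemma condenses \cite[Lemmas~5 and~6]{fang2023} and holds for all reports.

\begin{lemma}\label{lem:welfare}
No loser in $B^*$ bids more than $w^*$.
\end{lemma}
\begin{proof}
If $y\in B^*$ loses, then all $m$ items are sold, by NW. Just before the last sale, $Q=\{w^*\}$ and every other explored buyer is marked. A path from $s$ to $y$ that avoids $w^*$ therefore never leaves $A$. So $y\in X$, and $w^*$ outranks $y$.
\end{proof}

Together, the lemmas give \cite[Theorem~8]{fang2023}.

\begin{theorem}\label{thm:main}
For every priority score as in Section~\ref{sec:mechanism}, MUDAN is IC, IR, ND, NW and $1/m$-weakly efficient. It runs in time $O(n^2+|E|)$, where, as in \cite{fang2023}, looking up a score counts as one operation.
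\end{theorem}
\begin{proof}
Lemmas~\ref{lem:basic} and~\ref{lem:ic} give the first four properties. For truthful bids, Lemma~\ref{lem:welfare} gives
\[
\SW_{\wopt}\leq m\max_{w\in W}v_w\leq m\,\SW .
\]
For the running time we follow \cite{fang2023} and keep $A$ in a sorted list. There are at most $n$ insertions, $n$ expansions and $n$ sales. Each needs $O(n)$ time to scan the list, and each set $r_x'$ is added to $A$ at most once.
\end{proof}

The same time bound covers the computation of the degree and new-agent scores. For the latter, keep a counter for each buyer and decrement it whenever one of her reported neighbours enters $A$.

\smallskip

\noindent{\bf Remark.} Collusion is listed as future work in \cite{fang2023}. The proof of Lemma~\ref{lem:ic} shows that MUDAN, like the clock auctions of \cite{milgrom2020}, is {\em weakly group strategyproof}: no joint misreport strictly benefits every member of a coalition. Otherwise, by IR, each member $i$ wins in the false run at a price $p_i<v_i$. Let $p$ be the price of the first of these sales, so that $p\leq p_i<v_i$ for every member. No member is exhausted or marked before that sale. As before, the run in which all members are truthful copies the false run until it sells to some member $j$, at a price at most $p\leq p_j$. So $j$ has not gained. This says nothing about coalitions that share their gains through side payments.

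\section{Multi-demand buyers}\label{sec:multi}

Now let buyer $i$ have marginal valuations $v_{i,1}\geq\cdots\geq v_{i,m}\geq0$, and require her bids $v'_{i,j}$ to be non-increasing too. The reduction of \cite{fang2023} replaces her by a chain of single-demand {\em copies} $i_1\to\cdots\to i_m$. Copy $i_j$ bids $v'_{i,j}$ and has the priority of $i$. Edges into $i$ enter $i_1$, and edges out of $i$ leave $i_m$. We break ties lexicographically in $(i,j)$. {\em MUDAN-$m$} runs MUDAN on the copies, and a buyer's utility is the sum of the utilities of her copies. NW now asks that all $m$ items be sold. For weak efficiency, $w^*$ is the owner of the last winning copy, and $\SW_{\wopt}$ is the sum of the $m$ highest marginal valuations in $B^*$.

The copy $i_{j+1}$ is explored only when $i_j$ is marked, and ranks below $i_j$. So if $i_j$ is exhausted, then $i_{j+1}$ is exhausted on arrival. Hence the winning copies of a buyer form an initial segment of her chain, and they win in order.

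\paragraph*{Consecutive service.} The proof of \cite[Lemma~11]{fang2023} asserts that after a sale to $i_j$, the only newly explored copy is $i_{j+1}$, which therefore has the highest priority if it is a candidate. However, $i_{j+1}$ may exhaust a rival, whose neighbours then enter and may have higher priority. App.~\ref{app:example} turns this into a profitable misreport, so the IC claim of \cite[Theorem~12]{fang2023} fails for the mechanism as defined. We therefore make the asserted behaviour a rule:
\begin{quote}
{\em At a sale, if the previous sale went to $i_j$ and $i_{j+1}\in Q$, then sell to $i_{j+1}$ regardless of priority.}
\end{quote}

A truthful and a false run may now part before the buyer has finished buying, so we need to compare states from different runs. Say that $(A,W)$ is {\em contained} in $(\bar A,\bar W)$ if $A\subseteq\bar A$ and $W\subseteq\bar W$.

\begin{lemma}\label{lem:contain}
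Fix the bids. If $(A,W)$ is contained in $(\bar A,\bar W)$, then their exhausted sets and prices satisfy $W\cup X\subseteq\bar W\cup\bar X$ and $c\leq\bar c$.
\end{lemma}
\begin{proof}
A member $x$ of $A\setminus W$ is exhausted exactly when $W\cup\{y\in A\mid y\text{ outranks }x\}$ has at least $m$ elements. For $t>0$, we have $c\geq t$ exactly when $W\cup\{y\in A\mid v'_y\geq t\}$ has more than $m$ elements. Both sets grow with $A$ and $W$.
\end{proof}

\begin{lemma}\label{lem:multi-ic}
With consecutive service, MUDAN-$m$ is IC.
\end{lemma}
\begin{proof}
Suppose a misreport by $i$ makes $i_1,\ldots,i_k$ win, at prices $p_1\leq\cdots\leq p_k$. The indices $j\leq k$ with $p_j<v_{i,j}$ form an initial segment $1,\ldots,\ell$. Truthful copies never have negative utility, so it suffices to show that the truthful run sells to each $i_j$ with $j\leq\ell$ at a price at most $p_j$.

For $j\leq\ell$, let $S_j$ be the state of the false run just before its sale to $i_j$. The only explored copies of $i$ in $S_j$ are the winners $i_1,\ldots,i_{j-1}$ and the candidate $i_j$. Since $v_{i,j}>p_j$, her true bids give the same $X$, $Q$ and $c=p_j$ in $S_j$. So we may apply Lemma~\ref{lem:contain} with her true bids, and it remains to show that the truthful run sells to $i_j$ in a state contained in $S_j$.

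For $j=1$ this is the argument of Lemma~\ref{lem:ic}, since the new rule consults only $Q$ and the previous sale. Let $j>1$. By induction, the truthful state just after the sale to $i_{j-1}$ is contained in $S_j$. Each of the expansions that follow preserves this. Indeed, by Lemma~\ref{lem:contain} the expanded copy $x$ is a winner or is exhausted in $S_j$, and so is marked there. In particular $x\neq i_m$, so $x$ has the same neighbours in both runs, and they are explored in $S_j$. When these expansions end, $i_j$ has been explored. It is a candidate, by Lemma~\ref{lem:contain} again, so consecutive service sells to it.
\end{proof}

\begin{theorem}\label{thm:multi}
For non-increasing valuation and bid vectors, and priority scores as in Section~\ref{sec:mechanism}, MUDAN-$m$ with consecutive service is IC, IR, ND, NW and $1/m$-weakly efficient.
\end{theorem}
\begin{proof}
IC is Lemma~\ref{lem:multi-ic}. Lemmas~\ref{lem:price}, \ref{lem:basic} and~\ref{lem:welfare} do not depend on which candidate is chosen at a sale, so they apply to the copies. This gives IR, ND and NW. Every copy of a buyer in $B^*\setminus\{w^*\}$ is reachable without meeting a copy of $w^*$, so by Lemma~\ref{lem:welfare} it bids at most the highest winning bid. The same bound holds for the copies of $w^*$, because $w^*_1$ wins. For truthful bids this gives $\SW_{\wopt}\leq m\,\SW$.
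\end{proof}

\section{Conclusion and future work}

MUDAN is truthful because its price only rises, and a truthful report never delays a profitable win. The same reasoning rules out joint misreports that benefit every member of a coalition, and it extends to multi-demand buyers who are served consecutively. It would be useful to know which other instances of the meta-mechanism of \cite{fang2024} have non-decreasing prices, and whether the comparison of runs used here applies to them.

\appendix

\section{MUDAN-$m$ without consecutive service}\label{app:example}

\begin{example}
Take $m=4$, the degree priority $\sigma_i=|r_i'|$, and $r_s=\{a,b,d,e\}$. The eight buyers are as follows, with all unlisted marginal valuations equal to $0$.
\[
\begin{array}{|l|c|c|c|c|c|c|c|c|}
\hline
\text{buyer} & a & b & d & e & f & g & h & z\\ \hline
\text{valuations} & 20,20 & 19 & 1 & 2 & 3 & 4 & 5 & 18\\ \hline
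\text{neighbours} & b,d,e & g,h & f & \varnothing & a,b,d,z & \varnothing & \varnothing & \varnothing\\ \hline
\text{priority} & 3 & 2 & 1 & 0 & 4 & 0 & 0 & 0\\ \hline
\end{array}
\]
In both runs below, every copy with bid $0$ is exhausted on arrival. Table~\ref{tab:runs} lists the sales.

Suppose everyone is truthful. The first item goes to $a_1$ at price $0$. Then $a_2$ enters and exhausts $d_1$, which admits $f_1$, and $f_1$ exhausts $e_1$. Although $a_2$ is a candidate, $f_1$ has higher priority and wins. This admits $z_1$, which is exhausted and raises the price to $18$ before $a_2$ wins. The utility of $a$ is $40-18=22$.

Now let $a$ bid truthfully but report $r_a'=\{b\}$, so that her priority is $1$. The first item goes to $b_1$. Then $g_1$ and $h_1$ enter and exhaust $d_1$ and $e_1$. This time $f_1$ is exhausted on arrival. It admits $z_1$, which exhausts $g_1$, and $a_1$ wins at price $4$. Next $a_2$ enters, exhausts $h_1$ and wins at price $5$. The utility of $a$ is $40-9=31$, so she gains by hiding neighbours.
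\end{example}

\begin{table}[htb]
\centering
\caption{The two runs of MUDAN-$m$. Candidates are listed by decreasing bid, just before each sale.}
\label{tab:runs}
\smallskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & \multicolumn{3}{c|}{$r_a'=\{b,d,e\}$} & \multicolumn{3}{c|}{$r_a'=\{b\}$}\\ \hline
$m'$ & $Q$ & winner & price & $Q$ & winner & price\\ \hline
4 & $a_1,b_1,e_1,d_1$ & $a_1$ & 0 & $a_1,b_1,e_1,d_1$ & $b_1$ & 0\\ \hline
3 & $a_2,b_1,f_1$ & $f_1$ & 2 & $a_1,z_1,h_1$ & $a_1$ & 4\\ \hline
2 & $a_2,b_1$ & $a_2$ & 18 & $a_2,z_1$ & $a_2$ & 5\\ \hline
1 & $b_1$ & $b_1$ & 18 & $z_1$ & $z_1$ & 5\\ \hline
\end{tabular}
\end{table}

\end{document}
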